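# Sharp Space-agnostic Bounds for All Canonical Angles in Randomized Subspace Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the canonical angles of the Gaussian randomized SVD are governed by the roots of an explicit real-rooted polynomial built from the singular values. For every spectrum, every angle obtained from $l$ samples lies, with high probability, between the predictions for $l\pm O(\sqrt{l\log l})$ samples. The tail bounds have explicit constants, and their exponent is optimal up to a factor of four. Under multiplicative oversampling and a mild tail condition that allows all power laws, the roots predict all angles with relative error $O(\sqrt{\log l/l})$. The distortion in the bounds of Dong, Martinsson, and Nakatsukasa is at least of order $\sqrt{k/l}$, where $k$ is the target rank. Finally, for any spectrum and any oversampling, the angles match the roots up to an index shift of $O(\log l)$.

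## 1. Introduction

The randomized SVD [8] approximates the leading $k$-dimensional singular subspaces of a rank-$r$ matrix using $l\ge k$ Gaussian samples and $q$ power iterations. Its accuracy is described by the canonical angles $\theta_1\le\dots\le\theta_k$ between the true and computed subspaces.

For the left subspaces, put $w_j=\sigma_j^{4q+2}$, $T=\sum_{j>k}w_j$ and $\eta=T^2/\sum_{j>k}w_j^2$. The main theorem of Dong, Martinsson, and Nakatsukasa [4, Thm. 3.1] states that if $l=\Omega(k)$ and $\eta=\Omega(l)$, then with high probability

$$\frac{1-\epsilon_2}{1+\epsilon_1}\,\frac{T}{l w_i}\le\tan^2\theta_i\le\frac{1+\epsilon_2}{1-\epsilon_1}\,\frac{T}{l w_i},\qquad \epsilon_1=\Theta(\sqrt{k/l}),\quad \epsilon_2=\Theta(\sqrt{l/\eta}).\tag{1.1}$$

The condition on $\eta$ excludes rapidly decaying spectra. Moreover, the two sides stay a constant factor apart when $l$ is a fixed multiple of $k$. In that regime $T/(lw_i)$ is the wrong center (Remark 4.2).

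We replace it by the roots of

$$p_n(x)=\sum_{j=0}^{\min(k,n)}(-x)^j\,e_j(w_1,\dots,w_k)\,e_{n-j}(w_{k+1},\dots,w_r),\qquad 1\le n\le r,\tag{1.2}$$

where $e_j$ is the $j$-th elementary symmetric polynomial. These roots are real and nonnegative. We list them as $\tau_1(n)\le\dots\le\tau_k(n)$, with $\tau_i(n)=\infty$ if $i>n$. The coefficients cost $O(rn)$ arithmetic operations and do not involve the singular vectors.

### 1.1. Our Contributions

**Two-sided bounds for every spectrum.** Our main result, Theorem 3.1, places $\tan^2\theta_i$ between the values of $\tau_i$ at two sample sizes $l\pm O(\sqrt{l\log l})$. It needs no assumption on the spectrum. It implies the upper bound in (1.1) with $\epsilon_2=0$ and no condition on $\eta$.

**Estimates with vanishing relative error.** Theorem 4.1 gives $\tan^2\theta_i=(1+O(\sqrt{\log l/l}))\,\tau_i(l)$ for all $i$ simultaneously. It allows any fixed ratio $l/k>1$, and its tail condition is weaker than that of (1.1).

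**Rigidity for arbitrary oversampling.** Theorem 5.1 places $\tan^2\theta_i$ between the roots $\tau_{i\pm O(\log l)}(l)$ for every spectrum, even when $l=k$.

### 1.2. Related Work

Besides [4], the closest work is by Saibaba [18] and by Wang and Townsend [21]. Saibaba bounds each angle from above using singular value gaps. Wang and Townsend express the distribution of the largest angle as the expectation of a hypergeometric function of a random matrix, and derive upper bounds from it. Precise descriptions are also known for the expected projection [3], the asymptotic approximation error [1], and spiked models of fixed rank [17]. To our knowledge, no published result locates every angle to vanishing relative error for an arbitrary leading spectrum when $k$ is proportional to $l$.

The polynomial (1.2) is an expected characteristic polynomial of the kind studied by Marcus, Spielman, and Srivastava [14]. Gorin and Marcus [7] identified the roots of such polynomials as zero-temperature limits of random eigenvalues.

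Our proofs borrow several tools:

- the zero-freeness argument of Heilmann and Lieb [9];
- the eigenvalue density of a rank-one update [5] and the FKG inequality [12];
- Lieb's concavity theorem [13], whose use for tail bounds is due to Tropp [19] (see [6] for interior eigenvalues and [10] for extensions beyond the trace);
- the method of characteristics, as used for Dyson Brownian motion in [11].

The main new ingredients are Lemma A.1 and Lemma 3.3.

Section 2 turns the problem into one of counting eigenvalues. Sections 3–5 prove the three theorems, and Appendix A contains the technical lemmas.

## 2. Problem Setup

### 2.1. Notation

Let $\mathbb F=\mathbb R$ with $\beta=1$, or $\mathbb F=\mathbb C$ with $\beta=2$. Standard Gaussian entries over $\mathbb F$ have $\mathbb E|g|^2=1$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed in decreasing order, and $\mathbb H$ is the open upper half-plane.

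A real vector $\mathbf c$ is *regular* if it has no zero entry. We write $n_-(\mathbf c)$ for its number of negative entries. Scalars are added to vectors entrywise.

### 2.2. Randomized SVD and Canonical Angles

Let $\mathbf A=\mathbf U\boldsymbol\Sigma\mathbf V^*$ be a matrix over $\mathbb F$ with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Throughout, $1\le k\le l<r$ and $l\ge2$. The sketch $\boldsymbol\Omega$ is standard Gaussian over $\mathbb F$ with $l$ columns. The computed bases $\widehat{\mathbf U}_l$ and $\widehat{\mathbf V}_l$ span the ranges of $\mathbf X=(\mathbf A\mathbf A^*)^q\mathbf A\boldsymbol\Omega$ and $\mathbf A^*\mathbf X$.

All our results hold for both of the following choices:

$$\theta_i=\angle_i(\mathbf U_k,\widehat{\mathbf U}_l),\ \ w_j=\sigma_j^{4q+2};\qquad\text{or}\qquad \theta_i=\angle_i(\mathbf V_k,\widehat{\mathbf V}_l),\ \ w_j=\sigma_j^{4q+4}.$$

The matrix $\mathbf G=\mathbf V^*\boldsymbol\Omega$ is an $r\times l$ standard Gaussian matrix, with rows $\mathbf g_j^*$. In the singular basis, the computed subspace is the range of $\operatorname{diag}(\sqrt{w_j})\mathbf G$. Put

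$$\mathbf M_1=\sum_{j\le k}w_j\mathbf g_j\mathbf g_j^*,\qquad \mathbf M_2=\sum_{j>k}w_j\mathbf g_j\mathbf g_j^*.$$

The pencil $(\mathbf M_1,\mathbf M_1+\mathbf M_2)$ has eigenvalues $\cos^2\theta_i$ and $l-k$ zeros. Sylvester's law of inertia gives, for $x>0$,

$$\tan^2\theta_i<x\iff\lambda_i(x\mathbf M_1-\mathbf M_2)>0.\tag{2.1}$$

### 2.3. Random and Deterministic Counts

For regular $\mathbf c\in\mathbb R^r$, define

$$\mathbf H(\mathbf c)=\sum_j\frac{\mathbf g_j\mathbf g_j^*}{c_j},\qquad \mathcal H(a,\mathbf c)=\begin{bmatrix}a\mathbf I_l&\mathbf G^*\\ \mathbf G&\operatorname{diag}(\mathbf c)\end{bmatrix}.$$

By a Schur complement, the number of negative eigenvalues of $\mathcal H(a,\mathbf c)$ is

$$\mathcal N(a,\mathbf c)=n_-(\mathbf c)+\#\{\text{eigenvalues of }\mathbf H(\mathbf c)\text{ greater than }a\}.$$

The deterministic counterpart uses

$$P_n(a,\mathbf c)=\prod_j(c_j-\partial_a)\,a^n=f^{(n)}(0),\qquad f(y)=e^{ay}\prod_j(c_j-y).$$

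Each operator $c_j-\partial_a$ preserves real-rootedness, by Rolle's theorem. For regular $\mathbf c$ we set

$$N_n(a,\mathbf c)=n_-(\mathbf c)+\#\{\text{roots of }P_n(\cdot,\mathbf c)\text{ greater than }a\}.$$

Let $\partial_b$ denote differentiation along $\mathbf c\mapsto\mathbf c+b$. The generating function $f$ gives

$$\partial_aP_n=nP_{n-1},\qquad\partial_bP_n=aP_n-P_{n+1}.\tag{2.2}$$

**Lemma 2.1.**

(a) *$P_n$ has no zero with all variables in $\mathbb H$. For real $(a,\mathbf c)$ and $u,v>0$, the polynomial $s\mapsto P_n(a+su,\mathbf c+sv)$ has $n+r$ real roots. If $\mathbf c$ is regular and $P_n(a,\mathbf c)\ne0$, exactly $N_n(a,\mathbf c)$ of them are positive. Hence $N_n$ agrees at the regular endpoints of any path on which $P_n\ne0$.*

(b) *$N_n$ is nonincreasing in $a$ and in each $c_j$. If $\mathbf c'$ is obtained by deleting a negative entry of $\mathbf c$, then $N_n(a,\mathbf c)\ge1+N_{n-1}(a,\mathbf c')$.*

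(c) *If $\mathbf c$ is regular and $n\le r$, then $P_n(\cdot,\mathbf c)$ and $P_{n+1}(\cdot,\mathbf c)$ have no common root.*

The proof is in Appendix A. Now set

$$\mathbf c(x)=\Big(\frac1{xw_1},\dots,\frac1{xw_k},-\frac1{w_{k+1}},\dots,-\frac1{w_r}\Big),$$

so that $\mathbf H(\mathbf c(x))=x\mathbf M_1-\mathbf M_2$.

**Proposition 2.2.** *The roots of $p_n$ are real and nonnegative, and its positive roots are simple. For $x>0$,*

$$\mathcal N(0,\mathbf c(x))=r-k+\#\{i:\tan^2\theta_i<x\},\qquad N_n(0,\mathbf c(x))=r-k+\#\{i:\tau_i(n)<x\}.$$

*Proof.* The first identity is (2.1). For the second, let $\gamma_1(x)\ge\dots\ge\gamma_n(x)$ be the roots of

$$\prod_{j\le k}(1-xw_j\partial_z)\prod_{j>k}(1+w_j\partial_z)\,z^n.$$

This polynomial is proportional to $P_n(z,\mathbf c(x))$, and its value at $z=0$ is $n!\,p_n(x)$. The $\gamma_i$ are continuous and, by Lemma 2.1(b), nondecreasing.

At $x=0$, exactly $i_0=(n+k-r)_+$ of them vanish and the others are negative. Dividing the roots by $x$ shows that the first $i_1=\min(k,n)$ are positive for large $x$. Thus each $\gamma_i$ with $i_0<i\le i_1$ vanishes at some $x_i>0$.

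By Lemma 2.1(c) and (2.2), no two $\gamma_i$ vanish at the same $x>0$. Since $p_n$ has degree $i_1$ and a zero of order $i_0$ at the origin, the $x_i$ are all its remaining roots. The $\gamma_i$ therefore have no other positive zeros, and the identity follows. ∎

## 3. Space-agnostic Bounds for Arbitrary Spectra

The randomness of the sketch has no more effect on an angle than a small change in the number of samples.

**Theorem 3.1.** *For $n\in[r]$, put $\Delta_n=|\sqrt{n+1}-\sqrt{l+1}|$. For every spectrum, every $q\ge0$ and every $i\in[k]$,*

$$\mathbb P\big[\tan^2\theta_i>\tau_i(n)\big]\le i\,e^{-\beta\Delta_n^2/4}\qquad(n\le l),\tag{3.1}$$

$$\mathbb P\big[\tan^2\theta_i<\tau_i(n)\big]\le(l-i+1)\,e^{-\beta\Delta_n^2/4}\qquad(n\ge l).\tag{3.2}$$

In particular, suppose $l_-\le l\le l_+$ satisfy $\Delta_{l_\pm}^2\ge(4/\beta)\log(k(l+1)/\delta)$. Then, with probability at least $1-\delta$,

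$$\tau_i(l_+)\le\tan^2\theta_i\le\tau_i(l_-)\qquad\text{for all }i\in[k].$$

The proof has two steps. The first compares the two counts at the price of a shift in $(a,\mathbf c)$. The second exchanges that shift for a change in $n$.

**Lemma 3.2.** *Let $u,v>0$ and $i\in[l]$, and assume that the vectors at which counts are evaluated, as well as $\mathbf c$, are regular.*

(a) *If $N_l(a-u,\mathbf c-v)<n_-(\mathbf c)+i$, then $\mathbb P[\lambda_i(\mathbf H(\mathbf c))\ge a]\le(l-i+1)e^{-\beta uv/2}$.*

(b) *If $N_l(a+u,\mathbf c+v)\ge n_-(\mathbf c)+i$, then $\mathbb P[\lambda_i(\mathbf H(\mathbf c))\le a]\le i\,e^{-\beta uv/2}$.*

*Consequently, each inequality in*

$$N_l(a+u,\mathbf c+v)\le\mathcal N(a,\mathbf c)\le N_l(a-u,\mathbf c-v)\tag{3.3}$$

*fails with probability at most $le^{-\beta uv/2}$.*

*Proof.* (a) Let $J=\{j:0<c_j<v\}$ and $h=|J|$, and let $\mathbf c'$ be $\mathbf c$ with the entries in $J$ deleted. Since $n_-(\mathbf c-v)=n_-(\mathbf c)+h$, the hypothesis forces $h<i$. Applying Lemma 2.1(b) $h$ times gives

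$$N_{l-h}(a-u,\mathbf c'-v)<n_-(\mathbf c)+i-h.$$

As $n_-(\mathbf c'-v)=n_-(\mathbf c)$, the $(i-h)$-th largest root of $P_{l-h}(\cdot,\mathbf c'-v)$ is at most $a-u$.

Let $\mathbf H'$ be the compression of $\mathbf H(\mathbf c)$ to the orthogonal complement of $\{\mathbf g_j:j\in J\}$. It has the law of $\mathbf H(\mathbf c')$ in dimension $l-h$. Cauchy interlacing gives $\lambda_i(\mathbf H(\mathbf c))\le\lambda_{i-h}(\mathbf H')$. By Lemma A.2 with $\xi=\beta v/2$,

$$\mathbb E\,e^{\xi\lambda_{i-h}(\mathbf H')}\le(l-i+1)e^{\xi(a-u)}.$$

Markov's inequality proves (a).

(b) We have $N_l(-a-u,-\mathbf c-v)\le l+r-N_l(a+u,\mathbf c+v)$. So (a) applies to $(-a,-\mathbf c)$ with index $l-i+1$.

For (3.3), use the smallest index allowed in (a) and the largest allowed in (b). If no index is allowed, the corresponding inequality holds surely. ∎

**Lemma 3.3.** *Let $2\le n\le r$, $a\in\mathbb R$, and let $\mathbf c$ be regular. Each of the inequalities*

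$$N_n(a-u,\mathbf c-v)\le N_{n+1}(a,\mathbf c),\qquad N_n(a+u,\mathbf c+v)\ge N_{n-1}(a,\mathbf c)$$

*holds for some $u,v>0$ with $uv=1/(8n)$ for which the shifted vector is regular.*

*Proof.* **A zero-free segment.** Suppose first that $P_{n-1}P_{n+1}=0$ at $(a,\mathbf c)$. Then $P_n\ne0$ there, by Lemma 2.1(c). We claim that $u,v$ can be chosen so that

$$P_n(a+su,\mathbf c+sv)\ne0\qquad(|s|\le1).\tag{3.4}$$

The roots $s_j$ of this polynomial are real. Differentiating its logarithm twice at $s=0$ and using (2.2) gives

$$\sum_js_j^{-2}=u^2S_1+2uvn+v^2S_2,$$

where

$$S_1=\frac{n^2P_{n-1}^2-n(n-1)P_nP_{n-2}}{P_n^2}\ge0,\qquad S_2=\frac{P_{n+1}^2-P_nP_{n+2}}{P_n^2}\ge0.$$

It suffices to prove $S_1S_2\le9n(n-1)$. Indeed, the infimum of $\sum s_j^{-2}$ over $uv=1/(8n)$ is then $(\sqrt{S_1S_2}+n)/(4n)<1$. So (3.4) holds for an open set of $v$, which also lets us ensure regularity.

By Rolle's theorem, $f^{(n-2)}(y)$ is a multiple of $e^{ay}\prod(\tilde c_j-y)$ with real $\tilde c_j$. Hence the quartic

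$$\sum_{j=0}^4\binom4jP_{n-2+j}\,z^{4-j}$$

is a multiple of $P_4(a+z,\tilde{\mathbf c})$. It is therefore real-rooted, and so is its reversal.

For a real-rooted quartic $z^4+Az^2+Bz+C$, the power sums of orders $0,\dots,4$ are $4,\,0,\,-2A,\,-3B,\,2A^2-4C$. Their $3\times3$ Hankel matrix is positive semidefinite, which gives

$$A\le0,\qquad 9B^2-8AC\le-2A^3.\tag{3.5}$$

If $P_{n-1}=0$, divide the quartic by $P_{n-2}$. Then

$$S_1=-\frac{6n(n-1)}A,\qquad S_2=\frac{9B^2-24AC}{4A^2}\le-\frac{3A}2.$$

If $P_{n+1}=0$, divide the reversal by $P_{n+2}$. Using $n^2\le3n(n-1)$,

$$S_2=-\frac6A,\qquad S_1\le n(n-1)\frac{27B^2-24AC}{4A^2}\le-\frac32n(n-1)A.$$

If the divisor vanishes, then $S_1S_2=0$. In every case $S_1S_2\le9n(n-1)$, proving (3.4).

**The first inequality.** If all roots of $P_{n+1}(\cdot,\mathbf c)$ exceed $a$, any sufficiently small $v$ works. Otherwise let $a^*$ be its largest root not exceeding $a$, and apply (3.4) at $(a^*,\mathbf c)$. By Lemma 2.1 and Rolle's theorem,

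$$N_n(a-u,\mathbf c-v)\le N_n(a^*-u,\mathbf c-v)=N_n(a^*,\mathbf c)\le N_{n+1}(a^*,\mathbf c)=N_{n+1}(a,\mathbf c).$$

**The second inequality.** If no root of $P_{n-1}(\cdot,\mathbf c)$ exceeds $a$, again take $v$ small. Otherwise let $a^*$ be its smallest root exceeding $a$. By Rolle's theorem, $P_n$ has at least as many roots in $[a^*,\infty)$ as $P_{n-1}$, and $a^*$ is not one of them. Thus (3.4) gives

$$N_n(a+u,\mathbf c+v)\ge N_n(a^*+u,\mathbf c+v)=N_n(a^*,\mathbf c)\ge N_{n-1}(a,\mathbf c).\qquad∎$$

*Proof of Theorem 3.1.* The case $n=l$ is trivial. Let $n<l$ and $x>\tau_i(n)$. Starting at $(0,\mathbf c(x))$, apply the second inequality of Lemma 3.3 at levels $m=n+1,\dots,l$, obtaining shifts $(u_m,v_m)$. With $u=\sum u_m$ and $v=\sum v_m$,

$$N_l(u,\mathbf c(x)+v)\ge N_n(0,\mathbf c(x))\ge r-k+i.$$

By Cauchy–Schwarz,

$$uv\ge\Big(\sum_{m=n+1}^l(8m)^{-1/2}\Big)^2\ge\frac{\Delta_n^2}2.$$

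Lemma 3.2(b) and (2.1) give $\mathbb P[\tan^2\theta_i\ge x]\le ie^{-\beta\Delta_n^2/4}$. Letting $x\downarrow\tau_i(n)$ proves (3.1).

Now let $n>l$. We may assume $x=\tau_i(n)>0$. Apply the first inequality of Lemma 3.3 at levels $n-1,\dots,l$. In the same way, it yields $uv\ge\Delta_n^2/2$ and

$$N_l(-u,\mathbf c(x)-v)\le N_n(0,\mathbf c(x))<r-k+i.$$

Lemma 3.2(a) proves (3.2). ∎

The theorem contains a closed-form upper bound.

**Corollary 3.4.** *For $i\in[k]$ and $i<n\le l$, with probability at least $1-ie^{-\beta\Delta_n^2/4}$,*

$$\tan^2\theta_i\le\tau_i(n)\le\frac{T}{(\sqrt n-\sqrt i)^2\,w_i}.$$

*Proof.* Let $x$ be the right-hand side and $d=xw_i$. Put $F(y)=(1-dy)^i\prod_{j>k}(1+w_jy)$. By Lemma 2.1(b) and Proposition 2.2, it suffices to show that $F(\partial_z)z^n$ has $i$ positive roots.

Descartes' rule is exact for real-rooted polynomials. So we need all $i$ sign changes of the coefficients of $F$ to occur by degree $n$. This is clear if $n\ge\deg F$. Otherwise it holds if $F^{(n)}$ has only negative roots.

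We use the standard barrier step (cf. [16]). Let $g$ be real-rooted of degree at least two. If $y$ exceeds its roots and $(g'/g)(y)\le\varphi$, then $y-1/\varphi$ exceeds the roots of $g'$ and $(g''/g')(y-1/\varphi)\le\varphi$. To see this, note that $\psi=g/g'$ is concave to the right of the roots of $g'$. At the Newton iterate $y'=y-\psi(y)$, concavity gives $(g''/g')(y')=(1-\psi'(y'))/\psi(y')\le1/\psi(y)$, and $g''/g'$ decreases from there.

Take $y$ with $dy=\sqrt n/(\sqrt n-\sqrt i)$. Then

$$\frac{yF'(y)}{F(y)}\le\frac{i\,dy}{dy-1}+Ty=n.$$

After $n$ barrier steps with $\varphi=n/y$, the point $0$ exceeds all roots of $F^{(n)}$. ∎

Choosing $\sqrt n=\sqrt l-\Theta(\sqrt k)$ gives the upper bound in (1.1), with $\epsilon_2=0$, for every spectrum.

**Remark 3.5 (Sharpness).** Let $k=1$ and $w_2=\dots=w_r$. Then

$$\tau_1(n)=\frac{w_2}{w_1}\,\frac{r-n}n,\qquad\tan^2\theta_1\overset d=\frac{w_2}{w_1}\,\frac{\chi^2_{\beta(r-l)}}{\chi^2_{\beta l}},$$

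with independent chi-squared variables. Let $r\to\infty$, and then $l\to\infty$ with $\Delta_n\to t$. The probabilities in Theorem 3.1 tend to the tail at $t$ of a centered normal variable of variance $1/(2\beta)$. So the constant $1/4$ cannot be replaced by one larger than $1$.

Taking $r=l+1$ instead, $\tan^2\theta_1$ fluctuates by a constant factor however large $l$ is. Thus no deterministic estimate has vanishing relative error for all spectra.

## 4. Space-agnostic Estimates with Vanishing Relative Error

A doubling condition on the tail rules out the last example.

**Theorem 4.1.** *Fix $\rho\in(0,1)$. Suppose $k\le\rho l$ and $r>2l$, and put*

$$T_1=\sum_{j>\rho l}w_j,\qquad T_2=\sum_{j>2l}w_j,\qquad\omega=T_1/T_2.$$

*There is a constant $C$, depending only on $\rho$, such that for $0<\epsilon\le1/2$,*

$$\mathbb P\Big[e^{-\epsilon}\tau_i(l)\le\tan^2\theta_i\le e^{\epsilon}\tau_i(l)\ \text{ for all }i\in[k]\Big]\ge1-Cl^2\exp\Big(-\frac{\epsilon^2l}{C\omega}\Big).$$

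*Proof.* Constants $C$ depend only on $\rho$ and may change between occurrences. Let $k'=\lfloor(1+\rho)l/2\rfloor$, let $\mathbf G'$ consist of the first $k'$ rows of $\mathbf G$, and let $\mathbf M'=\sum_{j>k'}w_j\mathbf g_j\mathbf g_j^*$. Since the weights decrease, $w_{k'+1}\le CT_1/l$.

**A good event.** We use two standard Gaussian estimates [8, 20].

1. An $N\times N'$ Gaussian matrix with $N'/N$ bounded away from $1$ from below has $\sigma_{\min}^2\ge N/C$, except with probability $Ce^{-N/C}$.
2. For weights $0\le b_j\le b$, Bernstein's inequality on a net gives $\|\sum b_j(\mathbf g_j\mathbf g_j^*-\mathbf I)\|\le C(\sqrt{lb\sum b_j}+lb)$, except with probability $2e^{-l}$.

They imply that, outside an event of probability $Ce^{-l/C}$,

$$\sigma_{\min}(\mathbf G')^2\ge l/C,\qquad(T_2/C)\,\mathbf I\preceq\mathbf M'\preceq CT_1\mathbf I.\tag{4.1}$$

For the lower bound on $\mathbf M'$, apply the second estimate to the rows $j>2l$ if $T_2/(lw_{2l})$ exceeds a large constant. Otherwise apply the first to the rows $k'<j\le2l$.

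**A monotone path.** Fix $x>0$. Put $u=\delta\epsilon T_2$ and $v=\delta\epsilon l/T_1$, where $\delta>0$ is a small constant. For $s\in[-1,1]$, let

$$\mathbf c_s=e^{-s\epsilon}\mathbf c(xe^{-s\epsilon})-sv,\qquad\mathcal H_s=\mathcal H(-su,\mathbf c_s).$$

The entries of $\mathbf c_s$ are $1/(xw_j)-sv$ for $j\le k$ and $-e^{-s\epsilon}/w_j-sv$ for $j>k$. For small $\delta$, those with $j>k'$ have modulus at most $2/w_j$.

Assume (4.1), and let $(\mathbf z,\mathbf y)\ne0$ lie in the kernel of $\mathcal H_s$. Then $\mathbf G^*\mathbf y=su\mathbf z$ and $(\mathbf G\mathbf z)_j=-(\mathbf c_s)_jy_j$. Put $E=\sum_{j>k'}|y_j|^2/w_j$. The second equation gives $\mathbf z^*\mathbf M'\mathbf z\le4E$, so $\|\mathbf z\|^2\le CE/T_2$. The first gives

$$\|\mathbf G'^*\mathbf y_{1:k'}\|\le u\|\mathbf z\|+\sqrt{\|\mathbf M'\|E}\le C\sqrt{T_1E}.$$

The remaining entries of $\mathbf y$ have squared norm at most $w_{k'+1}E$. Hence $\|\mathbf y\|^2\le CT_1E/l$, and in particular $E>0$.

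The quadratic form of $\partial_s\mathcal H_s$ at $(\mathbf z,\mathbf y)$ is therefore at least

$$\epsilon e^{-1/2}E-u\|\mathbf z\|^2-v\|\mathbf y\|^2\ge(e^{-1/2}-C\delta)\epsilon E>0.$$

So the analytic eigenvalue branches of $\mathcal H_s$ cross zero only upward, and

$$\mathcal N(-u,\mathbf c_1)\le\mathcal N(0,\mathbf c(x))\le\mathcal N(u,\mathbf c_{-1}).$$

**Conclusion.** Decrease $v$ slightly if necessary to make $\mathbf c_{\pm1}$ regular, and apply (3.3) to the two outer counts. Since $N_l(0,\cdot)$ is invariant under positive scaling, we obtain

$$N_l(0,\mathbf c(xe^{-\epsilon}))\le\mathcal N(0,\mathbf c(x))\le N_l(0,\mathbf c(xe^{\epsilon})).$$

This holds on (4.1), except with probability $2l\exp(-\epsilon^2l/(C\omega))$. Take $x=e^{-\epsilon}\tau_i(l)$ and $x\downarrow e^{\epsilon}\tau_i(l)$. Proposition 2.2 and a union bound over $i$ finish the proof. ∎

**Remark 4.2 (Comparison with existing bounds).** By Cauchy–Schwarz, $\sum_{k<j\le2l}w_j\le T\sqrt{2l/\eta}$. Thus $\eta\ge8l$ implies $\omega\le2$. In the setting of (1.1), the distortion $\sqrt{k/l}+\sqrt{l/\eta}$ is replaced by $\sqrt{\log l/l}$.

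The ratio $\omega$ is also bounded for every power-law tail $\sigma_j\asymp j^{-\alpha}$ with $\alpha,q$ fixed and $r\ge3l$. Such tails have $\eta=O(k)$ once $\alpha(4q+2)>1$.

Finally, the change of center is necessary. For a flat tail with $r\to\infty$, Vieta's formula for (1.2) gives

$$\prod_{i=1}^k\frac{\tau_i(l)}{T/(lw_i)}\longrightarrow\prod_{j=0}^{k-1}\frac l{l-j}.$$

The $k$-th root of this limit stays bounded away from $1$ as $k,l\to\infty$ with $k/l$ fixed.

## 5. Rigidity under Arbitrary Oversampling

Where the roots are dense, shifting the index is more precise than shifting the sample size. Set $\tau_j=0$ for $j<1$ and $\tau_j=\infty$ for $j>k$.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every spectrum and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\tau_{i-\nu}(l)\le\tan^2\theta_i\le\tau_{i+\nu}(l)\quad\text{for all }i\in[k],\qquad\nu=\lceil C\log(l/\delta)\rceil.$$

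The logarithm matches the order of the optimal rigidity known for the Jacobi unitary ensemble [2], which arises here from a constant spectrum over $\mathbb C$.

*Proof.* Fix $x>0$ with $p_l(x)\ne0$ and write $\mathbf c=\mathbf c(x)$. Let $K\ge C_0\log(l+1)$ for a large absolute constant $C_0$. We show that

$$\mathbb P\big[|\mathcal N(0,\mathbf c)-N_l(0,\mathbf c)|>CK\big]\le Ce^{-K}.\tag{5.1}$$

This suffices. Apply (5.1) at one point in each component of $(0,\infty)$ minus the roots of $p_l$. The two functions $\#\{i:\tan^2\theta_i<x\}$ and $\#\{i:\tau_i(l)<x\}$ are monotone with values in $[(l+k-r)_+,k]$. They then differ by at most $CK+1$ everywhere, except with probability $C(k+1)e^{-K}$.

In proving (5.1), we may assume $K<l$.

**Two flows.** Let $\mathbf G_t$ be a standard matrix Brownian motion with $\mathbf G_1=\mathbf G$. For $a,b\in\mathbb H$ and $t\in[0,1]$, let $D_t(a,b)$ be either

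- the random polynomial $\det\mathcal H(a,\mathbf c+b)$ with $\mathbf G_t$ in place of $\mathbf G$, or
- the deterministic polynomial $\prod_j(c_j+b-t\partial_a)a^l$.

Neither vanishes. Let $L=\log D_t$ be the continuous branch starting from $l\log a+\sum\log(c_j+b)$. Put $m_1=-\partial_aL$ and $m_2=-\partial_bL$. Both take values in $\mathbb H$. For fixed $(a,b)$,

$$dL=d\mathcal M-(m_1m_2+\varepsilon\,\partial_bm_1)\,dt.\tag{5.2}$$

For the deterministic flow, $\partial_tD=-\partial_a\partial_bD$, so $\mathcal M=0$ and $\varepsilon=-1$. For the random flow, (5.2) is Itô's formula, with $\varepsilon=2/\beta-1$ and

$$d\mathcal M=\operatorname{tr}(\mathbf R_{12}\,d\mathbf G)+\operatorname{tr}(\mathbf R_{21}\,d\mathbf G^*),\qquad\mathbf R=\mathcal H^{-1}.$$

Put $Z=\operatorname{Im}m_1/\operatorname{Im}b+\operatorname{Im}m_2/\operatorname{Im}a$. The Schwarz–Pick lemma gives $|\partial_bm_1|\le\operatorname{Im}m_1/\operatorname{Im}b\le Z$.

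With $\mathbf Y=\operatorname{Im}\mathcal H$, the matrix $\mathbf Y^{1/2}\mathbf R\mathbf Y^{1/2}$ has the form $(\text{Hermitian}+\mathrm i)^{-1}$. Its squared Frobenius norm is therefore minus the imaginary part of its trace. This gives $\|\mathbf R_{12}\|_F^2+\|\mathbf R_{21}\|_F^2\le Z$.

By the Cauchy and Harnack inequalities, one further derivative in $a$ or $b$ multiplies the bounds on $|\partial_bm_1|$ and on these Frobenius norms by at most $C/\operatorname{Im}a$ or $C/\operatorname{Im}b$, respectively.

**Characteristics.** Move $(a,b)$ by $\dot a=-m_2$, $\dot b=-m_1$. Define

$$A=a-(1-t)m_2,\qquad B=b-(1-t)m_1,\qquad W=L+am_1+bm_2-(1-t)m_1m_2.$$

Since $\partial_am_2=\partial_bm_1$, the transport terms cancel, and (5.2) gives

$$\begin{aligned}
dm_1&=-\partial_ad\mathcal M+\varepsilon\,\partial_a\partial_bm_1\,dt,\qquad dA=-(1-t)\,dm_2,\\
dm_2&=-\partial_bd\mathcal M+\varepsilon\,\partial_a\partial_bm_2\,dt,\qquad dB=-(1-t)\,dm_1,\\
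dW&=d\mathcal M-\varepsilon\,\partial_bm_1\,dt+A\,dm_1+B\,dm_2-(1-t)\,d\langle m_1,m_2\rangle.
\end{aligned}\tag{5.3}$$

**The endpoint.** For the deterministic flow, $|D_1(\mathrm iu,\mathrm iv)|$ increases in each of $u,v>0$. Real-rootedness on the two axes and along positive directions shows that it is at least a positive multiple of $\max(1,u^l,v^{r-l},u^lv^r)$. Since $0<K<l$, the point $(K,K)$ is interior to the convex hull of these four exponents.

Hence $\log|D_1(\mathrm iu,\mathrm iv)|-K\log(uv)$ attains its minimum. At a minimizer, the values $y_j=\operatorname{Im}m_j$ satisfy $uy_1=vy_2=K$. Put $h=K/(y_1y_2)$, so that $u=hy_2$ and $v=hy_1$.

By (2.2), $\partial_bm_1=l+m_1(a+m_2)$. Thus $y_1y_2\le l+y_1/v=l+y_1y_2/K$. As $K\ge2$, this gives $1/h\le l$.

**Stability.** Let $X=(y_1A,\,y_2B,\,um_1,\,vm_2,\,W)$. Let $X^*$ be its deterministic value at $(t,a,b)=(1,\mathrm iu,\mathrm iv)$, and put $s=1-t+h$. While $\|X-X^*\|_\infty\le K/2$, we have

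$$\tfrac12y_j\le\operatorname{Im}m_j\le\tfrac32y_j,\qquad\operatorname{Im}a\ge\tfrac12sy_2,\qquad\operatorname{Im}b\ge\tfrac12sy_1,\qquad Z\le6/s.$$

In particular, $(a,b)$ stays in a compact subset of $\mathbb H^2$.

In this region, $m_1$ has drift at most $C/(s^2y_2)$ and quadratic variation rate at most $C/(s^3y_2^2)$. Every coefficient of $dm_1$ in $dX$ has modulus at most $2sy_2$. The symmetric statements hold for $m_2$. The last term of (5.3) has rate at most $C/(s^2y_1y_2)\le C/s$.

Thus every coordinate of $X$ has drift and quadratic variation rate at most $C/s$. Also, $\int_0^1dt/s\le\log(l+1)$.

Run the deterministic characteristic backward from $(\mathrm iu,\mathrm iv)$. For large $C_0$, it reaches $t=0$ with $\|X-X^*\|_\infty\le K/8$. The two flows coincide at $t=0$. From this point, run the random characteristic forward, stopped when $\|X-X^*\|_\infty=K/2$. By the exponential martingale inequality, it reaches $t=1$ without stopping, except with probability

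$$C\exp\big(-K^2/(C\log(l+1))\big)\le Ce^{-K}.$$

At $t=1$ we then have $|a-\mathrm iu|\le u/2$ and $|b-\mathrm iv|\le v/2$. At this time, the differential of $W$ in $(a,b)$ is $a\,dm_1+b\,dm_2$. By the Harnack and Schwarz–Pick inequalities, moving to $(\mathrm iu,\mathrm iv)$ changes $W$ by $O(K)$. At that point, the two flows therefore have values of $W$ within $O(K)$ of each other, and both satisfy $u\operatorname{Im}m_1+v\operatorname{Im}m_2=O(K)$.

**Recovering the count.** For either flow, let $s_j$ be the real roots of $s\mapsto D_1(su,sv)$. The number of positive $s_j$ is $\mathcal N(0,\mathbf c)$ or $N_l(0,\mathbf c)$, respectively. With $\phi_j=\arg(\mathrm i-s_j)$, at $(\mathrm iu,\mathrm iv)$ we have

$$\operatorname{Im}W=\sum_j(\phi_j-\sin\phi_j\cos\phi_j),\qquad u\operatorname{Im}m_1+v\operatorname{Im}m_2=\sum_j\sin^2\phi_j.$$

On $(0,\pi)$,

$$|\phi-\sin\phi\cos\phi-\pi\mathbf 1_{\phi>\pi/2}|\le\pi\sin^2\phi.$$

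So each count equals the corresponding $\operatorname{Im}W/\pi$ up to $O(K)$. This proves (5.1). ∎

## 6. Discussion, Limitations, and Future Directions

The roots of (1.2) describe all canonical angles up to a small change of sample size, of scale, or of index.

Several limitations remain. The upper bound (3.1) is finite only for $n\ge i$. For the largest angle it therefore needs oversampling of order at least $\sqrt{l\log k}$; for smaller oversampling, the bounds in [18, 21] still apply. We do not know whether the shift can be reduced from order $\sqrt l$ to order $\sqrt{l-i+1}$.

The constants in Theorems 4.1 and 5.1 are not optimized. We have not run numerical experiments or studied the evaluation of the roots in floating-point arithmetic. All three proofs use the Gaussian distribution of the sketch.

## References

1. D. Akhtiamov, R. Ghane, B. Hassibi, *A precise performance analysis of the randomized singular value decomposition*, arXiv:2510.06490.
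2. D. Dai, C. Lu, *On the eigenvalue rigidity of the Jacobi unitary ensemble*, arXiv:2511.18967.
3. M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney, *Precise expressions for random projections*, NeurIPS, 2020.
4. Y. Dong, P.-G. Martinsson, Y. Nakatsukasa, *Efficient bounds and estimates for canonical angles in randomized subspace approximations*, arXiv:2211.04676.
5. P. J. Forrester, E. M. Rains, *Interpretations of some parameter dependent generalizations of classical matrix ensembles*, Probab. Theory Related Fields, 2005.
6. A. Gittens, J. A. Tropp, *Tail bounds for all eigenvalues of a sum of random matrices*, arXiv:1104.4513.
7. V. Gorin, A. W. Marcus, *Crystallization of random matrix orbits*, IMRN, 2020.
8. N. Halko, P.-G. Martinsson, J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 2011.
9. O. J. Heilmann, E. H. Lieb, *Theory of monomer-dimer systems*, Comm. Math. Phys., 1972.
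10. D. Huang, *Improvement on a generalized Lieb's concavity theorem*, arXiv:1905.02194.
11. J. Huang, B. Landon, *Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials*, Probab. Theory Related Fields, 2019.
12. S. Karlin, Y. Rinott, *Classes of orderings of measures and related correlation inequalities I*, J. Multivariate Anal., 1980.
13. E. H. Lieb, *Convex trace functions and the Wigner–Yanase–Dyson conjecture*, Adv. Math., 1973.
14. A. W. Marcus, D. A. Spielman, N. Srivastava, *Finite free convolutions of polynomials*, Probab. Theory Related Fields, 2022.
15. A. W. Marshall, I. Olkin, B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, Springer, 2011.
16. M. Ravichandran, *Principal submatrices, restricted invertibility, and a quantitative Gauss–Lucas theorem*, IMRN, 2020.
17. E. Romanov, *On the noise sensitivity of the randomized SVD*, arXiv:2305.17435.
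18. A. K. Saibaba, *Randomized subspace iteration: Analysis of canonical angles and unitarily invariant norms*, SIAM J. Matrix Anal. Appl., 2019.
19. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 2012.
20. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
21. C. Wang, A. Townsend, *Beyond singular value gaps in randomized subspace approximation*, arXiv:2603.01191.

## Appendix A. Technical Lemmas

*Proof of Lemma 2.1.* (a) If a polynomial $g$ has no zeros in $\mathbb H$, then $\operatorname{Im}(g'/g)\le0$ there. So $cg-g'$ has no zeros in $\mathbb H$ when $c\in\mathbb H$. Induction gives the first claim, and real-rootedness follows by conjugation.

The leading coefficient in $s$ is $u^nv^r$. Hence, where $P_n\ne0$, the number of positive roots is locally constant and independent of $u,v$. Take $u=1$ and $v\to0$. Then $n$ roots converge to those of $P_n(a+s,\mathbf c)$. Also,

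$$v^nP_n(a+s/v,\mathbf c+s)\to s^n\prod_j(c_j+s),$$

so the other $r$ roots are asymptotic to $-c_j/v$. This identifies the count.

(b) Let $g$ be real-rooted and nonconstant, with $g(a)\ne0$. The function $g'/g$ decreases between its poles and vanishes at infinity. Therefore, for real $c$,

$$\mathbf 1_{c\le0}+\#\{\text{roots of }cg-g'\text{ above }a\}=\#\{\text{roots of }g\text{ above }a\}+\mathbf 1_{c<g'(a)/g(a)}.$$

The left side is thus nonincreasing in $c$. By right-continuity in $a$, this also holds when $g(a)=0$. Take $g=P_n(\cdot,\mathbf c')$, where $\mathbf c'$ omits $c_j$. This proves monotonicity in $c_j$, and comparing $c=c_j<0$ with $c=0$ proves the deletion inequality. Monotonicity in $a$ is immediate.

(c) For $j<r$, the function $f^{(j)}$ is an exponential times a nonconstant real-rooted polynomial. So $(\log|f^{(j)}|)''<0$ away from its zeros. Thus $P_j\ne0$ implies $P_jP_{j+2}<P_{j+1}^2$. If $P_n=P_{n+1}=0$, descending induction gives $P_0=0$. This contradicts $P_0=\prod c_j\ne0$. ∎

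Fix $\xi>0$ and put $v=2\xi/\beta$. For an $n\times n$ Hermitian matrix, define

$$F_i(\mathbf M)=\sum_{j=i}^ne^{\xi\lambda_j(\mathbf M)}.$$

Let $\mathbf J$ be the $n\times n$ all-ones matrix.

**Lemma A.1 (One Gaussian update).** *Let $\mathbf M=\operatorname{diag}(\mu_1,\dots,\mu_n)$ be real, let $c\in\mathbb R\setminus[0,v]$, and let $\mathbf g\in\mathbb F^n$ be standard Gaussian. For every $i\in[n]$,*

$$\mathbb E\,F_i\big(\mathbf M+\mathbf g\mathbf g^*/c\big)\le F_i\big(\mathbf M+\mathbf J/(c-v)\big).$$

*Proof.* By continuity and Fatou's lemma, we may assume the $\mu_a$ are distinct. Let $p(z)=\prod(z-\mu_a)$, and let $\lambda_j$ be the updated eigenvalues. Then

$$\prod_j(z-\lambda_j)=p(z)\Big(1-\frac1c\sum_a\frac{|g_a|^2}{z-\mu_a}\Big).$$

The $|g_a|^2$ are independent gamma variables with shape and rate $\beta/2$. Reweighting by $e^{\xi\sum\lambda_j}$ changes their means to $c/(c-v)$. Consequently,

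$$\mathbb E\prod_je^{\xi\lambda_j}(z-\lambda_j)\ \propto\ p(z)-\frac{p'(z)}{c-v}=\det\Big(z-\mathbf M-\frac{\mathbf J}{c-v}\Big).\tag{A.1}$$

**Positive correlation.** We have $|g_a|^2=-c\prod_j(\mu_a-\lambda_j)/p'(\mu_a)$. This is an affine change of variables from the coefficients of $\prod(z-\lambda_j)$. It follows, as in [5], that the $\lambda_j$ have density proportional to

$$\prod_{j<j'}(\lambda_j-\lambda_{j'})\prod_j|p(\lambda_j)|^{\beta/2-1}e^{-\beta c\lambda_j/2}$$

on the interlacing box $\prod_j(b_j,b_{j-1})$, where $b_0>\dots>b_n$. One of $b_0,b_n$ is infinite. We make it finite by conditioning, and remove the conditioning at the end by dominated convergence.

This density is log-supermodular. It remains so after multiplication by positive functions of single coordinates. Under any such law, the FKG inequality [12] says that two bounded, coordinatewise nonincreasing functions have nonnegative covariance.

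**Removing one eigenvalue.** Fix $m\ge i$. For $x\in[b_m,b_{m-1}]$, set

$$\lambda^x=(\lambda_1,\dots,\lambda_{m-1},\max(\lambda_m,x)),\qquad R_x(z)=\mathbb E\prod_{j\le m}e^{\xi\lambda^x_j}(z-\lambda_j^x).$$

For $x$ in the open interval, $R_x$ alternates in sign at $b_0,\dots,b_{m-1},x$. It therefore has simple roots $\gamma_j\in(b_j,b_{j-1})$, all greater than $x$. Differentiation gives $\partial_xR_x(z)=(\xi(z-x)-1)Q(z)$, where

$$Q(z)=\mathbb E\Big[\mathbf 1_{\lambda_m<x}\,e^{\xi\sum_{j\le m}\lambda^x_j}\prod_{j<m}(z-\lambda_j)\Big].$$

Hence

$$\frac{d\gamma_j}{dx}=(1-\xi(\gamma_j-x))\,\pi_j,\qquad\pi_j=\frac{Q(\gamma_j)}{R_x'(\gamma_j)}.$$

We claim that $\pi_j\ge0$. Reweight the law by $e^{\xi\sum\lambda^x_{j'}}\prod_{j'\le m,\,j'\ne j}|\gamma_j-\lambda_{j'}^x|$. Under the new law, $\gamma_j-\lambda_j^x$ has mean zero, because $R_x(\gamma_j)=0$. Both this function and $\mathbf 1_{\lambda_m<x}$ are nonincreasing. By FKG their product has nonnegative mean, which says

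$$(-1)^{j-1}(\gamma_j-x)Q(\gamma_j)\ge0.$$

Since $R_x'(\gamma_j)$ has sign $(-1)^{j-1}$, the claim follows.

Next, $\sum_j\pi_j$ is the ratio of the leading coefficients of $Q$ and $R_x$. This is the probability of $\{\lambda_m<x\}$ after reweighting by the nondecreasing function $e^{\xi\sum\lambda_j^x}$. By FKG, it is at most $\mathbb P[\lambda_m<x]$.

Using $(1-y)e^y\le1$, we conclude that

$$\frac d{dx}\sum_{j=i}^me^{\xi\gamma_j}\le\xi e^{\xi x}\sum_{j=i}^m\pi_j\le\xi e^{\xi x}\,\mathbb P[\lambda_m<x]=\frac d{dx}\,\mathbb E\,e^{\xi\max(\lambda_m,x)}.$$

Let $S_m$ be the value of $\sum_{j=i}^me^{\xi\gamma_j}$ at $x=b_m$, and put $S_{i-1}=0$. At $x=b_{m-1}$, the same sum equals $S_{m-1}+e^{\xi b_{m-1}}$. Integrating over $x$ gives

$$S_m\ge S_{m-1}+\mathbb E\,e^{\xi\lambda_m}.$$

Sum over $m=i,\dots,n$ and remove the conditioning. By (A.1), $S_n$ tends to $F_i(\mathbf M+\mathbf J/(c-v))$. ∎

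**Lemma A.2 (Laplace transform comparison).** *Suppose no entry of $\mathbf c$ lies in $[0,v]$. Let $\mathbf H=\sum_j\mathbf g_j\mathbf g_j^*/c_j$, with independent standard Gaussian $\mathbf g_j\in\mathbb F^n$. Let $\gamma_1\ge\dots\ge\gamma_n$ be the roots of $P_n(\cdot,\mathbf c-v)$. Then*

$$\mathbb E\,F_i(\mathbf H)\le\sum_{j\ge i}e^{\xi\gamma_j}\qquad\text{for all }i\in[n].$$

*Proof.* We use induction on the number of summands. With no summands there is equality. Assume the claim for $\mathbf H$, and add an independent term $\mathbf g\mathbf g^*/c$. For $\mathbf y\in(0,\infty)^n$, define

$$\Phi(\mathbf y)=F_i\big(\xi^{-1}\operatorname{diag}(\log\mathbf y)+\mathbf J/(c-v)\big).$$

This function is symmetric and nondecreasing. It is also concave. Indeed, eigenvalue interlacing gives

$$F_i(\mathbf M)=\inf\{\operatorname{tr}e^{\xi\mathbf M+\mathbf L}:\mathbf L\text{ Hermitian},\ \operatorname{rank}\mathbf L<i\},$$

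where the infimum is approached by sending the top $i-1$ eigenvalues to $-\infty$. Lieb's theorem [13] says that $\mathbf Y\mapsto\operatorname{tr}\exp(\mathbf K+\log\mathbf Y)$ is concave on positive definite matrices, for every Hermitian $\mathbf K$. So $\Phi$ is an infimum of concave functions.

Put $y_j=\mathbb E\,e^{\xi\lambda_j(\mathbf H)}$ and $y_j'=e^{\xi\gamma_j}$. Both vectors are in decreasing order. The induction hypothesis says that every tail sum of $\mathbf y$ is at most the corresponding tail sum of $\mathbf y'$. By the standard characterization of weak majorization [15], $\mathbf y'\ge\mathbf S\mathbf y$ entrywise for some doubly stochastic $\mathbf S$. Hence $\Phi(\mathbf y)\le\Phi(\mathbf S\mathbf y)\le\Phi(\mathbf y')$.

Apply Lemma A.1 conditionally in an eigenbasis of $\mathbf H$, followed by Jensen's inequality:

$$\mathbb E\,F_i(\mathbf H+\mathbf g\mathbf g^*/c)\le\mathbb E\,\Phi\big(e^{\xi\lambda(\mathbf H)}\big)\le\Phi(\mathbf y)\le\Phi(\mathbf y').$$

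The characteristic polynomial of $\operatorname{diag}(\gamma)+\mathbf J/(c-v)$ is proportional to $(c-v-\partial_z)P_n(z,\mathbf c-v)$. So $\Phi(\mathbf y')$ is the required bound for the enlarged sum. ∎
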